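# Entropy-minimal quantum models of finite-state stochastic processes can require infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model of a stochastic process carries a memory from one step to the next, and this memory can be judged by its dimension or by its entropy. We study the least von Neumann entropy over all stationary quantum models that generate a classical process exactly, with no restriction on dimension or unifilarity. We determine this minimum for every process whose correlations are sufficiently weak and short-ranged relative to a lower bound on its word probabilities: the q-machine attains it. Consequently, for almost every classical or quantum hidden Markov model near a fully mixing memoryless one, the minimum is approached by finite-dimensional models but attained by none. This holds even when one bit or one qubit generates the process. The same can happen when the classical predictor is finite. We give a process with seven causal states, identify an optimal quantum model, and prove that every optimal model is infinite-dimensional. Finally, at any strength of correlation, almost every finite quantum model with at least two dimensions and three symbols generates a process for which no dimension-minimal model is entropy-minimal.

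## I. Introduction

Any device that produces correlated data must remember something. Computational mechanics turns this into a measure of structure, by asking how little memory suffices [1]. Quantum devices can get by with less than classical ones [2]. *Which quantum model of a process is the simplest, and how large is it?*

When simplicity means low dimension, Riechers and Elliott [3] give a general constraint. They reduce quantum models to generalized hidden Markov models (GHMMs), and show that a process whose minimal GHMM has dimension $\ell$ needs at least $\sqrt\ell$ quantum dimensions. Some finite GHMMs have no finite quantum model [4]. But once a process has a finite quantum model, it has a smallest one.

The original measure of quantum advantage is entropy, and here much less is known. The standard construction, the q-machine [5, 6], gives an upper bound that complex phases can improve [7]. Non-unifilar models widen the search further [8], and examples show that dimension and entropy can favor different models [7, 9]. The minimum has been evaluated for the Ising chain [10] and the heralding coin [11], among models with one pure state per causal state. Recently, Sundar *et al.* [12] evaluated it over all finite quantum models for processes built from orthogonal sectors with at most two causal states each.

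Here we develop a certificate of optimality that applies against all quantum models at once. It shows that the search for a simplest finite model can have no end. Our results concern exact, stationary generation.

- For almost every $d$-dimensional quantum model with $d\ge2$ and at least three symbols, the bound of Ref. [3] is tight, and no model that attains it minimizes entropy (Thm. 1).
- For all processes with sufficiently weak memory, in the sense of Def. 3, the q-machine minimizes entropy (Thm. 2). For almost every finite generator near a fully mixing memoryless one, every optimal model is then infinite-dimensional (Cor. 1).
- There is a process with seven causal states whose optimal models are all infinite-dimensional (Thm. 3). The optimum we construct keeps an unbounded counter that has no influence on any future output.

Section II sets up the framework. Section III compares the two notions of minimality. Section IV gives the certificate and treats weak memory, and Sec. V presents the seven-state process.

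## II. Framework

### A. Processes and QHMMs

Let $P$ be a stationary process over a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$. Two pasts belong to the same *causal state* if they induce the same distribution over futures.

A *quantum hidden Markov model* (QHMM) [3, 13] consists of a density operator $\sigma$ on a separable Hilbert space and an instrument
$$A_x(\rho)=\sum_yK_{xy}\rho K_{xy}^\dagger,\qquad \sum_{x,y}K_{xy}^\dagger K_{xy}=I .$$
The label $y$ is trashed and takes countably many values. The model is *unifilar* if it takes only one. For $w=x_1\cdots x_n$, put $A_w=A_{x_n}\circ\cdots\circ A_{x_1}$ and $E_w=A_w^\dagger(I)$. The model generates $P$ if $P(w)=\operatorname{tr}A_w(\sigma)$ for all $w$. A classical hidden Markov model (HMM) is the special case $A_x(\rho)=\sum_{ij}T^{(x)}_{ij}\rho_{ii}|j\rangle\langle j|$.

We always take $\sigma$ to be a steady state, $\sum_xA_x(\sigma)=\sigma$. Then $A_w(\sigma)\le\sigma$, so the memory never leaves the support of $\sigma$. The *dimension* of the model is the rank of $\sigma$.

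Write $\eta(t)=-t\ln t$ and $S(\rho)=\operatorname{tr}\eta(\rho)$, also for unnormalized $\rho$.

**Definition 1.** $C(P)$ is the infimum of $S(\sigma)$ over all QHMMs generating $P$. $C_D(P)$ is the infimum over those of dimension at most $D$. A model is *entropy-minimal* if it attains $C(P)$.

The quantum generative complexity of Ref. [12] is $\lim_{D\to\infty}C_D(P)$, up to the base of the logarithm.

### B. Two constructions

The *q-machine* [5, 6] assigns a unit vector $|\phi_a\rangle$ to each infinite past $a$. The overlap of two such vectors is the Bhattacharyya coefficient of their conditional futures. The map $|\phi_a\rangle\mapsto\sum_x\sqrt{P(x|a)}\,|x\rangle|\phi_{ax}\rangle$ preserves overlaps, and so defines a unifilar QHMM. We denote its steady state by $\sigma_q$.

Next suppose that $P$ is a concatenation of independent blocks with law $Q$ and finite mean length $\mu$. Each block ends at its first symbol from a designated set of *closing* symbols. Choose real amplitudes with $\Psi(w)^2\propto Q(w)$.

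The *block model* of $\Psi$ has a basis $|b\rangle$ indexed by the nonempty suffixes of blocks. At each step it measures, emits, and deletes the first symbol of $b$. After a closing symbol it prepares the state proportional to $\sum_w\Psi(w)|w\rangle$. This is a unifilar QHMM of $P$, with
$$\sigma\propto H^\top H,\qquad H_{ab}=\Psi(ab). \tag{1}$$
Here $a$ runs over proper prefixes of blocks, including the empty word $\varnothing$. Positive amplitudes give the q-machine.

### C. Lifts

We identify bipartite vectors with Hilbert–Schmidt operators. Such an operator $N$ has singular values $s_0(N)\ge s_1(N)\ge\cdots$, and we put $S[N]=\sum_i\eta(s_i(N)^2)$.

**Definition 2.** A *lift* of a real matrix $M$ is a vector $N=\bigoplus_{a,b}N_{ab}$, with $N_{ab}\in\mathcal E_a\otimes\mathcal F_b$ and $\|N_{ab}\|=|M_{ab}|$. The Hilbert spaces $\mathcal E_a$ and $\mathcal F_b$ are arbitrary, and $N$ is regarded as a vector in $(\bigoplus_a\mathcal E_a)\otimes(\bigoplus_b\mathcal F_b)$.

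Lifts account for both phases and trashed systems. For normalized $M$, the infimum of $S[N]$ over lifts is the entanglement of purification [14] of the distribution $M_{ab}^2$. The link between model memory and past–future entanglement is due to Yang *et al.* [15].

Unit vectors $e_a\in\mathcal E_a$ and $f_b\in\mathcal F_b$ embed $M$ as the lift $\bigoplus M_{ab}\,e_a\otimes f_b$. Where $M_{ab}\neq0$, define the *misalignment*
$$\delta_{ab}=\tfrac12\|N_{ab}/M_{ab}-e_a\otimes f_b\|^2=1-\operatorname{Re}\langle e_a\otimes f_b,N_{ab}/M_{ab}\rangle\in[0,2].$$
Mirsky's inequality [16] gives
$$\sum_i\bigl(s_i(N)-s_i(M)\bigr)^2\le\|N-M\|_2^2=2\sum_{a,b}M_{ab}^2\delta_{ab}. \tag{2}$$
Since $s\mapsto\eta(s^2)$ is 2-Lipschitz on $[0,1]$, its trace-norm version gives, for trace-class contractions,
$$|S[X]-S[Y]|\le2\|X-Y\|_1. \tag{3}$$

## III. Are dimension-minimal models entropy-minimal?

Saturating the dimension bound of Ref. [3] makes a model identifiable up to similarity. This same rigidity generically stops it from minimizing entropy.

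**Theorem 1.** *Let $d\ge2$ and $|\mathcal X|\ge3$. For Lebesgue-almost every $d$-dimensional instrument, the stationary process it generates has minimal quantum dimension $d$. Every $d$-dimensional QHMM of that process has strictly greater entropy than some other finite-dimensional QHMM of it.*

**Proof.** Regard the $A_x$ as linear maps on the real space of Hermitian matrices, and call three of the symbols $0,1,2$. Consider two conditions:

1. $A_0$ is invertible, and $A_0^{-1}A_1$ and $A_0^{-1}A_2$ generate the algebra of all linear maps.
2. $\sum_xA_x(I)\ne I$.

Each fails only on a proper algebraic subset of the affine space of tuples with trace-preserving sum. To satisfy the first, take generators $B_1,B_2$ with $1+B_1+B_2$ invertible. Set $A_0=(1+B_1+B_2)^{-1}$, $A_1=A_0B_1$, $A_2=A_0B_2$, and all other maps to zero. Instruments have nonempty interior in this affine space, so almost every instrument satisfies both conditions.

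By the first condition, the states $A_w(\sigma)$ span all Hermitian matrices, as do the effects $E_w$. The minimal GHMM thus has dimension $d^2$, and the minimal quantum dimension is $d$ [3, Thm. 2]. Minimal GHMMs of a process are similar [17], so every $d$-dimensional QHMM of the process satisfies the first condition.

By the second condition, the original model has entropy below $\ln d$. It therefore remains to improve any model that satisfies the first condition and has $\sigma\ne I/d$. Its steady state is invertible, because the operators $A_w(\sigma)\le\sigma$ span.

Fix a word $w$ of length $n+1\ge2$. Let $V=\sum_{x,y}|x,y\rangle\otimes K_{xy}$, with finitely many $y$, and let $V_n$ be its $n$-fold iterate. We build a model whose memory also holds $n$ unmeasured sites $|x,y\rangle$. In each step it:

- applies $V$;
- multiplies by $e^{i\varphi}$ the component in which the $n+1$ sites spell $w$;
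- measures and discards the oldest site.

A steady state $\sigma_\varphi$ is obtained by applying $V_{2n}$ to $\sigma$, applying the phase gate to all $n$ windows, and tracing out the first $n$ sites. It is stationary because the gates commute, and a gate acting only on traced sites has no effect. The gates are diagonal, so the process is unchanged.

At $\varphi=0$ we have $\sigma_\varphi=V_n\sigma V_n^\dagger$. The zero eigenvalues move only at order $\varphi^2$, by positivity, and do not contribute to the derivative of the entropy. A window straddling the cut as $w=ab$ contributes $i[E_b,A_a(\sigma)]$ to $V_n^\dagger\,\partial_\varphi\sigma_\varphi\,V_n$. With $\mathcal D=i[\ln\sigma,\,\cdot\,]$, it follows that
$$\partial_\varphi S(\sigma_\varphi)\big|_{0}=\operatorname{tr}\dot A_w(\sigma),\qquad \dot A_w:=\sum_{ab=w,\ a\ne\varnothing}A_b\,\mathcal D\,A_a .$$
The term with $b=\varnothing$ has zero trace, so we are free to include it.

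Suppose no finite-dimensional model has lower entropy. Then $\operatorname{tr}\dot A_w(\sigma)=0$ for every word $w$. Note that $\dot A_{wz}=A_z\dot A_w+\dot A_zA_w$. Any relation $\sum_wc_wA_w(\sigma)=0$ therefore implies $\operatorname{tr}\bigl[E_z\sum_wc_w\dot A_w(\sigma)\bigr]=0$ for all $z$, and hence $\sum_wc_w\dot A_w(\sigma)=0$.

So $\mathcal L:A_w(\sigma)\mapsto\dot A_w(\sigma)$ is a well-defined linear map, and $(\mathcal L-\mathcal D)A_x=A_x\mathcal L$. It commutes with each $A_0^{-1}A_x$, and is thus a scalar. Then $\mathcal D=0$, which forces $\sigma=I/d$, a contradiction. ∎

## IV. Certifying entropy-minimal models

Theorem 1 does not say where the descent in entropy ends. To find out we need a global lower bound. Entropy is concave in the state, but as a function of amplitudes it is convex in the small singular values. We use this convexity, and control the single large singular value separately.

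Fix $0<\tau\le1/10$, put $L=\ln(1/\tau)$, and define
$$g(s)=\begin{cases}4s\,[1+\ln(\tau/s)],&0\le s\le\tau,\\ 4\tau,&s\ge\tau.\end{cases}$$
This function is nondecreasing and concave, with $g(s)\le8\sqrt{\tau s}$. For $M=\sum_is_i\,u^{(i)}v^{(i)\top}$, we write $g(M)=\sum_ig(s_i)\,u^{(i)}v^{(i)\top}$.

**Proposition 1.** *Let $M$ be a real trace-class matrix with no zero entries, $\|M\|_2=1$, and $S[M]\le\tau^2$. Let $u,v$ be its leading singular vectors, and let $G=g(M)$. Suppose that $v>0$, and that $0<M_{ab}\le3u_av_b$ for all $b$ and all $a$ in a set $\mathsf R$ of rows.*

*For any lift $N$ with $S[N]\le\tau^2$, one can choose all $f_b$, and the $e_a$ with $a\in\mathsf R$, so that for every choice of the remaining $e_a$,*
$$\begin{aligned}S[N]-S[M]\ \ge\ &\sum_{a\in\mathsf R,\,b}\Bigl(\tfrac{L}{42}u_av_b-|G_{ab}|\Bigr)M_{ab}\delta_{ab}\\&-\sum_{a\notin\mathsf R,\,b}\Bigl(56L\,(|u_a|v_b+|M_{ab}|)+|G_{ab}|\Bigr)|M_{ab}|\delta_{ab}.\end{aligned} \tag{4}$$

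**Proof.** Write $s_i=s_i(M)$ and $t_i=s_i(N)$. Since $t_0^2\ge e^{-S[N]}\ge1-\tau^2$, we have $t_0\ge0.99$ and $t_1\le\tau$. The same bounds hold for $s_0$ and $s_1$.

Let $F(s)=\int_0^sg$, which is convex and increasing. The function $\chi(s)=F(s)-\eta(s^2)-(3-2L)s^2$ vanishes on $[0,\tau]$. Hence
$$S[N]-S[M]=\sum_i\bigl[F(t_i)-F(s_i)\bigr]+\chi(s_0)-\chi(t_0). \tag{5}$$
On $[0.99,1]$, the derivative $\chi'(s)=4\tau+4s(\ln s+L-1)$ lies between $2L$ and $4L$.

Let $\xi,\zeta$ be leading Schmidt vectors of $N$, so that $t_0=\langle\xi\otimes\zeta,N\rangle$. Choose the unit vectors so that $\zeta_b=\beta_bf_b$ for all $b$, and $\xi_a=\alpha_ae_a$ for $a\in\mathsf R$, with $\alpha_a,\beta_b\ge0$. Embed $M$, $G$ and the singular vectors of $M$ accordingly.

*The convex part.* Put $n_i=\operatorname{Re}\langle u^{(i)}\otimes v^{(i)},N\rangle$. By Ky Fan's principle [16], $(|n_i|)$ is weakly majorized by $(t_i)$. So $\sum_iF(t_i)\ge\sum_iF(|n_i|)$. Taking tangent lines at the $s_i$ gives
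$$\sum_i\bigl[F(t_i)-F(s_i)\bigr]\ge\sum_ig(s_i)(n_i-s_i)=-\sum_{a,b}G_{ab}M_{ab}\delta_{ab}. \tag{6}$$
The sums converge, since $\|G\|_2^2\le64\tau\|M\|_1$.

*The leading singular value.* Put $\bar u=\operatorname{Re}\langle u,\xi\rangle\in[-1,1]$ and $\bar v=\langle v,\zeta\rangle\in[0,1]$. Then
$$\gamma^2:=\|\xi-u\|^2+\|\zeta-v\|^2=4-2\bar u-2\bar v\le6(1-\bar u\bar v),$$
as one checks at the four corners of this rectangle. Using $\sqrt{(1-\bar u^2)(1-\bar v^2)}\le1-\bar u\bar v$, we obtain
$$\operatorname{Re}\langle\xi\otimes\zeta,M\rangle\le s_0-(s_0-s_1)(1-\bar u\bar v)\le s_0-\gamma^2/7 .$$

The rows of $N-M$ in $\mathsf R$ contribute $-\sum_{a\in\mathsf R,b}\alpha_a\beta_bM_{ab}\delta_{ab}$ to $t_0$. Let $\Delta$ consist of the other rows. It contributes at most
$$\operatorname{Re}\langle u\otimes v,\Delta\rangle+\sqrt2\,\gamma\|\Delta\|_2\le\sum_{a\notin\mathsf R,\,b}|u_a|v_b|M_{ab}|\delta_{ab}+\frac{\gamma^2}{14}+7\|\Delta\|_2^2 .$$
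Therefore
$$s_0-t_0\ge\frac{\gamma^2}{14}+\sum_{a\in\mathsf R,\,b}\alpha_a\beta_bM_{ab}\delta_{ab}-\sum_{a\notin\mathsf R,\,b}\bigl(|u_a|v_b+14|M_{ab}|\bigr)|M_{ab}|\delta_{ab}. \tag{7}$$

For $a\in\mathsf R$, expanding $(\alpha_a/u_a+\beta_b/v_b-1)^2\ge0$ yields
$$u_av_b\le2\alpha_a\beta_b+\frac{v_b}{u_a}(\alpha_a-u_a)^2+\frac{u_a}{v_b}(\beta_b-v_b)^2 .$$
Multiply by $M_{ab}\delta_{ab}$, which is at most $6u_av_b$, and sum over $a\in\mathsf R$ and all $b$:
$$\sum u_av_bM_{ab}\delta_{ab}\le2\sum\alpha_a\beta_bM_{ab}\delta_{ab}+6\gamma^2 .$$
The first two terms on the right of (7) thus total at least $\frac1{84}\sum_{a\in\mathsf R,b}u_av_bM_{ab}\delta_{ab}$. Insert this and (6) into (5), and apply the mean value theorem to $\chi$. This gives (4). ∎

To use the certificate we must bound individual entries of $G$. We do so by successive finite-rank approximation, using a variant of a standard estimate [18].

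**Proposition 2.** *If $X$ and $Y$ have rank at most $n$, then $\|g(X)-g(Y)\|_2\le5n^{1/4}\|X-Y\|_2^{1/2}$.*

**Proof.** Extend $g$ to an odd function. Concavity gives $|g(s)-g(t)|\le2g(|s-t|/2)$, and so $|g(s)-g(t)|^2\le13|s-t|$.

The Hermitian dilations of $X$ and $Y$ are supported on a common space of dimension at most $4n$. Let $x_i,y_j$ be their eigenvalues there, and let $o_{ij}$ be the squared overlaps of their eigenvectors. By Cauchy–Schwarz,
$$2\|g(X)-g(Y)\|_2^2=\sum_{i,j}o_{ij}|g(x_i)-g(y_j)|^2\le13\sum_{i,j}o_{ij}|x_i-y_j|\le13\sqrt{8n}\,\|X-Y\|_2 .\qquad∎$$

**Definition 3.** A process has *$(p,\epsilon)$-weak memory*, with $p>0$, if for all words $a,w,b$, possibly empty,
$$P(w)\ge p^{|w|}\qquad\text{and}\qquad\left|\ln\frac{P(b|aw)}{P(b|w)}\right|\le\epsilon^{|w|+1}.$$

**Theorem 2.** *Suppose $P$ has $(p,\epsilon)$-weak memory with $\epsilon\le10^{-8}p^3$. Then every QHMM of $P$ satisfies*
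$$S(\sigma)\ge S(\sigma_q)+10^{-7}\sum_i\Bigl(\sqrt{\lambda_i(\sigma)}-\sqrt{\lambda_i(\sigma_q)}\Bigr)^2, \tag{8}$$
*with eigenvalues in decreasing order. Thus $C(P)=S(\sigma_q)$, and every entropy-minimal model has the nonzero memory spectrum of the q-machine.*

**Proof.** For a past ending in $a\in\mathcal X^n$ and a future beginning with $b\in\mathcal X^n$, define
$$m_n=\sqrt{\frac{P(ab)}{P(a)P(b)}} .$$
View this as an integral kernel between the $L^2$ spaces of futures and pasts. Note that $m_0=1$.

Applying Def. 3 once on each side gives $|\ln(m_n/m_k)|\le\epsilon^{k+1}$ for $n\ge k$. Hence $|m_k-m_{k-1}|\le2\epsilon^k$. The kernels $m_k$ and $m_{k-1}$, and their difference, have rank at most $|\mathcal X|^k\le p^{-k}$. It follows that
$$\|m_k-m_{k-1}\|_1\le2\bigl(\epsilon\sqrt{|\mathcal X|}\bigr)^k. \tag{9}$$
So $m_n$ converges, uniformly and in trace norm, to a kernel $m$. The rows of $m$ are the square roots of the conditional densities of the future. They are therefore the q-machine states, and $\sigma_q=m^\top m$.

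Take $\tau=10^{-3}$. By (3), $S[m_n]\le\tau^2/2$ and $S[m_n]\to S(\sigma_q)$.

The kernel $g(m_k)-g(m_{k-1})$ is constant on cells of measure at least $p^{2k}$. By Prop. 2, its supremum is at most
$$p^{-k}\cdot5p^{-k/4}(2\epsilon^k)^{1/2}\le8\cdot10^{-4k}.$$
Since $g(m_0)=4\tau$, we get $|g(m_n)|\le0.005$ everywhere.

In the basis of normalized indicator functions, $m_n$ is the positive matrix $M_{ab}=\sqrt{P(ab)}$. Because $e^{-\epsilon}\le m_n\le e^\epsilon$, the singular vector equations place $u_a/\sqrt{P(a)}$ and $v_b/\sqrt{P(b)}$ in $[e^{-2\epsilon},e^{2\epsilon}]$. So we may put every row in $\mathsf R$, and
$$\tfrac L{42}u_av_b-|G_{ab}|\ge0.1\,M_{ab}.$$

Now take any QHMM of $P$. The blocks $N_{ab}=A_a(\sigma)^{1/2}E_b^{1/2}$ form a lift of $M$. Since $\sum_aA_a(\sigma)=\sigma$ and $\sum_bE_b=I$, we have $s_i(N)^2=\lambda_i(\sigma)$.

If $S[N]\le\tau^2$, then (4) and (2) give $S[N]-S[M]\ge0.05\sum_i(s_i(N)-s_i(M))^2$. Otherwise $S[N]-S[M]\ge\tau^2/2$, while that sum is at most 2. Letting $n\to\infty$ proves (8). ∎

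We have not optimized the constants. The theorem covers, for example, all Markov chains of a given order that are close enough to an independent process of full support. For hidden Markov models it has a less expected consequence.

**Corollary 1.** *Fix $d\ge2$ and probabilities $p_x>0$, and let $A^\circ_x(\rho)=p_x\operatorname{tr}(\rho)I/d$. Among $d$-dimensional QHMMs, and likewise among $d$-state HMMs, there is a neighborhood of $A^\circ$ in which every model generates a process with*
$$C(P)=S(\sigma_q)=\lim_{D\to\infty}C_D(P).$$
*For almost every model in this neighborhood, $C_D(P)>C(P)$ for every finite $D$.*

The proof is in App. A. For these processes, every finite model is beaten by another finite model.

## V. Finitely many causal states do not suffice

The generic processes of Cor. 1 have infinitely many causal states, and one might suspect that this is why their optimal models are infinite. We now show that the phenomenon persists without it.

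Fix an integer $k$, put $\kappa=\frac43\,2^{-k}$, and let $r>0$ be small. The process $P_{k,r}$ is a concatenation of independent blocks. A block starts with a uniformly random symbol $i\in\{1,2,3\}$. It is completed by a suffix $b$ with probability $\Psi(ib)^2$. There are three kinds of suffix.

- **A run** $[x]$, where the brackets are symbols and $x\in\{\mathsf h,\mathsf t\}^*$ has $n_{\mathsf h}$ heads and $n_{\mathsf t}$ tails. Its amplitudes $\Psi_i(x):=\Psi(i[x])$ are
$$\Psi_1(x)=\pm r^{9(|x|+1)},\qquad\Psi_2(x)=2^{n_{\mathsf h}}r^{|x|+1},\qquad\Psi_3(x)=2^{n_{\mathsf t}}r^{|x|+1}.$$
- **A shared symbol**, of amplitude $\sqrt\kappa$. The symbol $\mathsf s$ can follow $i=1,2$, and the symbol $\mathsf s'$ can follow $i=2,3$.
- **A private symbol** $\mathsf e_i$, which takes the remaining probability, with positive amplitude.

The closing symbols are $\mathsf s$, $\mathsf s'$, the $\mathsf e_i$, and the right bracket. Within a run, the next-symbol probabilities depend only on $i$. There are thus seven causal states: one between blocks, three just after $i$, and three inside runs.

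The sign of $\Psi_1$ does not affect the process. We choose
$$\Psi_1(x)>0\iff n_{\mathsf t}-n_{\mathsf h}\le k. \tag{10}$$

**Theorem 3.** *For every sufficiently large $k$, and every $r$ sufficiently small given $k$, the block model with the signs (10) is an entropy-minimal QHMM of $P_{k,r}$. Moreover, $C_D(P_{k,r})>C(P_{k,r})$ for every finite $D$, while $C_D(P_{k,r})\to C(P_{k,r})$ as $D\to\infty$.*

The mechanism is a competition. Just after the first symbol, the entropy is lowered when branch 1 is in phase with branch 2 and out of phase with branch 3. The stronger preference wins, and which one is stronger depends on $n_{\mathsf t}-n_{\mathsf h}$. Branch 1 is so rare that tracking this count costs less than it gains, however long the run.

**Proof.** *Reduction to two lifts.* Take any QHMM of the process. Let $\sigma_\circ$ be the sum of $A_x(\sigma)$ over closing symbols $x$; it has trace $1/\mu$. Split each word in $\sigma=\sum_{|w|=n}A_w(\sigma)$ at its last closing symbol, and let $n\to\infty$. This gives $\sigma=\sum_aA_a(\sigma_\circ)$, summed over proper prefixes of blocks.

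Group the prefixes by their form: $\varnothing$, $i$, or $i[x$. The next output identifies the group, so the three partial sums have orthogonal supports:
$$3\mu\sigma=\rho_0\oplus\rho_{\rm I}\oplus\rho_{\rm II}.$$

Purify $3\mu\sigma_\circ$ and apply the Kraus operators of a block $w$, keeping the trashed labels in quantum registers. Attach the purifying system to the first register and the final memory to the last. This gives a vector $\Phi(w)\in\mathcal K^{\otimes|w|}$ of norm $|\Psi(w)|$, for a fixed Hilbert space $\mathcal K$. Put $\hat\Phi(w)=\Phi(w)/\Psi(w)$.

Cutting these vectors after the first symbol, or inside a run, gives lifts $N^{\rm I}$ and $N^{\rm II}$ of
$$M^{\rm I}_{i,b}=\Psi(ib),\qquad M^{\rm II}_{(i,x),y}=\Psi_i(xy).$$
The block is completed with probability one, so completing it acts isometrically on the supports of $\rho_{\rm I}$ and $\rho_{\rm II}$. The squared singular values of the two lifts are therefore the eigenvalues of these operators.

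Let $\sigma_*$ be the steady state of the signed block model. By (1), its $\rho_0$ has rank one, and its other two parts come from $M^{\rm I}$ and $M^{\rm II}$ themselves. Hence
$$3\mu\,[S(\sigma)-S(\sigma_*)]\ge S[N^{\rm I}]-S[M^{\rm I}]+S[N^{\rm II}]-S[M^{\rm II}]. \tag{11}$$

*The first cut.* Define
$$W=\sum_x|\Psi_1(x)|\,\bigl(\Psi_2(x)+\Psi_3(x)\bigr)\,\bigl\|\hat\Phi(1[x])-\hat\Phi(2[x])\bigr\|^2 .$$
We may apply an $i$-dependent unitary to the first register without changing any singular values. Appendix B 1 shows that, for a suitable choice,
$$S[N^{\rm I}]-S[M^{\rm I}]\ge c_kW, \tag{12}$$
where $c_k>0$ depends only on $k$.

*The cuts inside a run.* Let $Z=\|M^{\rm II}\|_2=(\sqrt2+o(1))\,r$, and put $M=M^{\rm II}/Z$ and $N=N^{\rm II}/Z$. Then
$$S[N^{\rm II}]-S[M^{\rm II}]=Z^2\,(S[N]-S[M]).$$
For $j=2,3$, let $\psi_j=\Psi_j/r$, so that $\psi_j(xy)=\psi_j(x)\psi_j(y)$. Put $\omega=\psi_2+\psi_3$ and $\tau=r\ln(1/r)$.

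Appendix B 2 shows that $S[M]\le\tau^2/2$, and that Prop. 1 applies with $\mathsf R$ the rows of branches 2 and 3. When $S[N]\le\tau^2$, it gives $S[N]-S[M]\ge X-Y$, where
$$X=\sum_{j=2,3}\sum_{x,y}\psi_j(x)\,\omega(y)\,M_{(j,x),y}\,\delta_{(j,x),y},$$
$$Y=\sum_{x,y}r^{2|x|+2}\,\omega(y)\,|M_{(1,x),y}|\,\delta_{(1,x),y}.$$

We are free to set $e_{(1,x)}=e_{(2,x)}$. Then
$$\delta_{(1,x),y}\le2\delta_{(2,x),y}+\|\hat\Phi(1[xy])-\hat\Phi(2[xy])\|^2 .$$
We also have $|M_{(1,x),y}|\le M_{(2,x),y}$, $\psi_2(x)\ge r^{|x|}$, and $\omega(xy)\ge r^{|x|}\omega(y)$. The last of these implies $\sum_{xy=w}r^{2|x|+2}\omega(y)\le2r^2\omega(w)$. For small $r$, it follows that
$$Y\le X/3+4r^2W/Z^2 .$$
The right side of (11) is therefore at least
$$(c_k-6r^2)W+\tfrac12Z^2(X+Y).$$
The first term is nonnegative for small $r$. Term by term, $X+Y\ge\sum_{a,b}M_{ab}^2\delta_{ab}$.

If instead $S[N]>\tau^2$, then by (12) the right side of (11) is at least $Z^2\tau^2/2$. Using (2) in the first case, we find in both cases that
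$$S(\sigma)-S(\sigma_*)\ge\frac{Z^2\tau^2}{12\mu}\sum_i\bigl(s_i(N)-s_i(M)\bigr)^2. \tag{13}$$
This proves that the signed block model is entropy-minimal.

*Dimension.* Consider the rows $(1,\mathsf t^{k+i})$ and columns $\mathsf h^j$ of $M$, for $1\le i,j\le n$. Up to positive row and column factors, the entries are $+1$ for $i\le j$ and $-1$ otherwise. This matrix is nonsingular, so $M$ has infinite rank. A model of dimension at most $D$ has $\operatorname{rank}N\le D$. The sum in (13) is then at least $\sum_{i\ge D}s_i(M)^2>0$.

Finally, make $\Psi_1(x)$ positive whenever $|x|\ge n$. The matrix $H$ in (1) then differs in finitely many entries from that of the q-machine, which has finite rank. So the resulting model is finite-dimensional. The entries involving $\Psi_1$ are absolutely summable, so these matrices converge in trace norm to the signed one as $n\to\infty$. By (3), $C_D\to C$. ∎

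The optimal model is unifilar, and its memory state is a pure state determined by the past. It is thus also optimal among the causal quantum models of Refs. [10, 11]. Any model with one pure state per causal state has dimension at most seven, and is strictly worse. The causal state correspondence [10, Lemma 1] therefore fails for this process. The concavity argument given for it reassigns memory states in a way that need not respect the update rule. Theorem 3 shows that no finite refinement of the causal states can repair it.

## VI. Conclusion

We have determined the least memory entropy over all quantum models for every process with sufficiently weak memory, and for a family of seven-state processes. For almost every finite generator near a fully mixing memoryless one, and for the seven-state family, only infinite-dimensional models attain it. Any search at a fixed dimension then misses the optimum, even when a very small exact model exists.

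The results have limits. The weak-memory region that we certify is small. The seven-state example is tuned, and its entropy gaps are tiny. Theorem 1 needs no weakness assumption, but it excludes only dimension-minimal models. Whether infinite dimension is also typical for strongly correlated hidden Markov processes remains open.

It would also be useful to know how quickly $C_D$ approaches $C$. Equations (8) and (13) bound the gap from below by the tail of the optimal memory spectrum. A matching upper bound would give the exchange rate between the two measures of memory.

## Appendix A: Finite generators with weak memory

Here we prove Cor. 1.

### 1. Weak memory

Take the neighborhood in which the Choi matrix of each $A_x$ lies between $1-\vartheta$ and $1+\vartheta$ times that of $A_x^\circ$. For small $\vartheta$ we have $P(w)\ge p^{|w|}$, with $p=\frac12\min_xp_x$.

Let $\mathcal C$ consist of the positive multiples of operators between $(1-2\vartheta)I$ and $(1+2\vartheta)I$. It contains $\sigma$ and all outputs of the $A_x$. Its diameter in Hilbert's projective metric is at most $9\vartheta$.

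Birkhoff's theorem [19] states that a positive map whose image has diameter $\Delta$ contracts this metric by a factor $\tanh(\Delta/4)$. So $A_{aw}(\sigma)$ and $A_w(\sigma)$ are within distance $(9\vartheta)^{|w|+1}$. Normalized states at distance $t$ satisfy $e^{-t}\rho'\le\rho\le e^t\rho'$. Hence Def. 3 holds with $\epsilon=9\vartheta$, and Thm. 2 applies for small $\vartheta$.

### 2. Infinite rank

By (8), the last claim of Cor. 1 follows if $\sigma_q$ almost surely has infinite rank. The kernel $m$ is continuous and $P$ has full support, so we may test its rank at individual points.

Call two of the symbols $0$ and $1$. Take the pasts $a_i=\cdots001\,0^i$ and the futures $b_j=0^j\,100\cdots$. Let $\rho_*$ and $E_*$ be the Perron eigenvectors of $A_0$ and $A_0^\dagger$. Then
$$m(a_i,b_j)^2=\frac{\operatorname{tr}(E^{(j)}\rho^{(i)})}{\operatorname{tr}\rho^{(i)}\,\operatorname{tr}(E^{(j)}\sigma)},$$
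where $\rho^{(i)}=A_0^iA_1(\rho_*)$ and $E^{(j)}=(A_0^\dagger)^jA_1^\dagger(E_*)$.

The right side is positive and real-analytic on the convex set of all models with positive definite Choi matrices. Every minor of $[m(a_i,b_j)]$ thus vanishes either identically or on a null set. It suffices to find one strictly positive HMM for which this matrix has infinite rank.

Take two states $s,s'=\pm1$ and
$$T^{(x)}_{ss'}=\tfrac14\,p_x\,(2+ss')(1+c_xs'),$$
with $|c_x|<1$, $\sum_xp_xc_x=0$, and $c_0\ne c_1$. The matrix $T^{(0)}$ is invertible, and $T^{(1)}$ equals $T^{(0)}$ times a nonscalar diagonal matrix. So $T^{(1)}$ preserves neither Perron direction of $T^{(0)}$. The directions of the $\rho^{(i)}$ are therefore distinct and convergent, as are those of the $E^{(j)}$.

In two dimensions this gives $m(a_i,b_j)=\sqrt{1+\alpha_i\beta_j}$, where the $\alpha_i$ are distinct and the $\beta_j$ are distinct and convergent. The radicands stay positive in the limit $j\to\infty$. The functions $\beta\mapsto\sqrt{1+\alpha_i\beta}$ with $\alpha_i\ne0$ have distinct branch points, and so are linearly independent. By the identity theorem, they remain independent on the sequence $(\beta_j)$. The rank is thus infinite. Splitting a state into copies extends the example to $d$ states.

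### 3. Finite-dimensional approximation

For $0<\beta\le\frac12$, split each $A_x$ into a *marked* part $\beta A_x^\circ$ and an unmarked part $A_x-\beta A_x^\circ$. This gives an instrument over a doubled alphabet, generating a process $P_\beta$. Ignoring marks turns any model of $P_\beta$ into a model of $P$ with the same steady state.

All outputs of the new maps lie in $\mathcal C$. So (9) holds for $P_\beta$ uniformly in $\beta$, with $2|\mathcal X|$ in place of $|\mathcal X|$. At each fixed word length, the matrix $\sqrt{P_\beta(ab)}$ is continuous at $\beta=0$. By (3), the q-machine entropy of $P_\beta$ tends to that of $P$ as $\beta\to0$.

Now fix $\beta$. Marked symbols reset the memory, so $P_\beta$ consists of independent blocks of geometrically distributed length. At the start of each block, decide at random, with the correct probability, whether its length exceeds $n$.

- If it does not, use the block model with amplitudes $\sqrt{Q(w)}$ restricted to $|w|\le n$.
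- If it does, use an orthogonal sector. Sample the first $n$ symbols conditioned on seeing no mark, and store them with the resulting $d$-dimensional state. Emit them one by one, and then run the split instrument until a mark appears.

This model is exact and has dimension $D=e^{O(n)}$. The weight $\sum_{|w|>n}|w|Q(w)$ decays exponentially in $n$. By (1), the steady state is thus within trace norm $\Delta=e^{-\Omega(n)}$ of that of the q-machine of $P_\beta$.

Apply Fannes' estimate [20] to the $D$ largest eigenvalues of the two states. The entropy of our model exceeds that of the q-machine by at most $\Delta\ln(D/\Delta)$, which tends to zero. Letting $n\to\infty$ and then $\beta\to0$ gives $\lim_DC_D(P)=S(\sigma_q)$. ∎

## Appendix B: Estimates for the seven-state example

Throughout, $k$ is first taken large, and $r$ is then taken small.

### 1. The first cut

We prove (12). Let $\rho=N^{\rm I}N^{{\rm I}\dagger}$, with blocks $\rho_{ij}$ acting on $\mathcal K$. Each $\rho_{ii}$ has unit trace. The columns shared by two rows carry weight at most $2\kappa$ in either row. So $\|\rho_{ij}\|_2\le2\kappa$ for $i\ne j$.

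Let $e_i$ be a leading eigenvector of $\rho_{ii}$, with eigenvalue $1-\epsilon_i$, and put $\epsilon=\sum_i\epsilon_i$. Let $\Gamma_{ij}=\langle e_i,\rho_{ij}e_j\rangle$. Let $\tilde\Gamma$ be $\Gamma$ with its diagonal entries raised to 1.

*Step 1: $S(\rho)\ge S(\tilde\Gamma)$.* Concavity gives $S(\tilde\Gamma)\le0$. Also $S(\rho)\ge\operatorname{tr}(\rho-\rho^2)\ge\epsilon-24\kappa^2$. So we may assume $\epsilon<24\kappa^2$.

Relative to the span of the three $e_i$, write
$$\rho=\begin{pmatrix}\Gamma&B\\B^\dagger&\Gamma'\end{pmatrix}\le\begin{pmatrix}\Gamma+2BB^\dagger&0\\0&\Gamma'+\frac12I\end{pmatrix},\qquad\operatorname{tr}\Gamma'=\epsilon .$$
The $(i,i)$ block of $B$ vanishes. By Cauchy–Schwarz, its $(i,j)$ block has squared norm at most $2\kappa\epsilon_j$. Hence $\|B\|_2^2\le4\kappa\epsilon$.

Since $\Gamma$ is close to $I$, the three largest eigenvalues of $\rho$ sum to at most $3-\epsilon+8\kappa\epsilon\le3-\epsilon/2$. Each remaining eigenvalue is at most $\|\Gamma'\|\le\epsilon$. The remaining eigenvalues thus contribute at least $\frac\epsilon2\ln(1/\epsilon)\ge4\epsilon$ to $S(\rho)$.

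The three largest eigenvalues of $\rho$ dominate those of $\Gamma$, with total excess at most $\epsilon$. The same is true of the eigenvalues of $\tilde\Gamma$. As $|\eta'|\le2$ near 1, the three largest eigenvalues of $\rho$ contribute at least $S(\tilde\Gamma)-4\epsilon$. This proves Step 1.

*Step 2: comparison with $\Gamma^*=M^{\rm I}M^{{\rm I}\top}$.* Where $\Psi(ib)\ne0$, define $n_{ib}=(\langle e_i|\otimes I)\hat\Phi(ib)$. On shared columns put
$$z_{ij}(b)=\langle n_{jb},n_{ib}\rangle,\qquad\theta_{ij}(b)=1-\operatorname{Re}z_{ij}(b).$$
Choose the phases of $e_1$ and $e_3$ so that $z_{12}(\mathsf s)\ge0$ and $z_{23}(\mathsf s')\ge0$. Then rotate the first register so that $e_1=e_2=e_3$.

For $i\ne j$,
$$2\theta_{ij}=\|n_{ib}-n_{jb}\|^2+(1-\|n_{ib}\|^2)+(1-\|n_{jb}\|^2).$$
This is the squared distance between the two vectors once they are completed to unit length in mutually orthogonal directions. So $\sqrt{\theta_{ij}}$ obeys the triangle inequality. We also have
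$$\|\hat\Phi(ib)-\hat\Phi(jb)\|^2\le4\theta_{ij},\qquad|z_{ij}-1|^2\le2\theta_{ij}. \tag{B1}$$

The matrix $\Delta=\tilde\Gamma-\Gamma^*$ has zero diagonal, and $\Delta_{ij}=\sum_b\Psi(ib)\Psi(jb)(z_{ij}(b)-1)$. All matrices on the segment from $\Gamma^*$ to $\tilde\Gamma$ are at least $(1-4\kappa)I$. With $J=\ln\Gamma^*$, Taylor's theorem gives
$$S(\tilde\Gamma)-S(\Gamma^*)\ge2\sum_{i<j}J_{ij}\sum_b\Psi(ib)\Psi(jb)\theta_{ij}(b)-\frac{\sum_{i<j}|\Delta_{ij}|^2}{1-4\kappa}. \tag{B2}$$
As $r\to0$, the entries $\Gamma^*_{12}$ and $\Gamma^*_{23}$ tend to $\kappa$, and $\Gamma^*_{13}$ tends to 0. Expanding the logarithm gives, with arbitrarily small relative errors,
$$J_{12}\approx J_{23}\approx\kappa,\qquad J_{13}\approx-\kappa^2/2 .$$

Use $(s+t)^2\le\frac32s^2+3t^2$, Cauchy–Schwarz, (B1), and $\sum_x|\Psi_i\Psi_j|\le2r^2$. Since $\theta_{12}(\mathsf s)\le1$, we get
$$|\Delta_{12}|^2\le\tfrac32\kappa^2\,\theta_{12}(\mathsf s)+12r^2\sum_x|\Psi_1\Psi_2|\,\theta_{12}([x]).$$
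The same bound holds for $\Delta_{23}$ with $\mathsf s'$, and for $\Delta_{13}$ without the first term. In (B2), each shared symbol gains about $2\kappa^2\theta$, which covers its loss.

It remains to treat the runs. The gain from $[x]$ is twice
$$J_{23}\Psi_2\Psi_3\,\theta_{23}+J_{12}\Psi_1\Psi_2\,\theta_{12}+J_{13}\Psi_1\Psi_3\,\theta_{13}. \tag{B3}$$
Put $h_j=|J_{1j}|\Psi_j$. Then $h_3/h_2\approx\frac23\,2^{\,n_{\mathsf t}-n_{\mathsf h}-k}$, so the smaller of the two is at most $\frac45$ of the larger. Let $j$ index the larger and $j'$ the smaller.

The rule (10) makes the coefficient of $\theta_{1j}$ in (B3) positive. The triangle inequality gives $\theta_{1j'}\le\frac98\theta_{1j}+9\theta_{23}$. The last two terms of (B3) therefore total at least
$$|\Psi_1|\,h_j\,\bigl(\tfrac1{10}\theta_{1j}-8\theta_{23}\bigr).$$
Here $h_j\ge\frac15\kappa^2(\Psi_2+\Psi_3)$, while $|\Psi_1|(\Psi_2+\Psi_3)\le2r^8\Psi_2\Psi_3$. Using the triangle inequality once more, (B3) is at least
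$$c\,\bigl[\Psi_2\Psi_3\,\theta_{23}+|\Psi_1|(\Psi_2+\Psi_3)(\theta_{12}+\theta_{13})\bigr],$$
with $c>0$ depending only on $k$.

For small $r$, half of the total gain absorbs the losses of order $r^2$ in (B2). Together with (B1) and Step 1, this proves (12). ∎

### 2. The cuts inside a run

All estimates here are for $r\to0$, uniformly in $x$ and $y$, and $j\in\{2,3\}$. Note that $L\sim\ln(1/r)$.

*Approximants.* Let $M_n$ be $M$ with the entries of branch 1 deleted whenever $|xy|\ge n$. Both $M_n$ and $M_{n+1}$ have rank at most $2^{n+2}$. Their difference has at most $4^n$ nonzero entries, each of size at most $r^{8(n+1)}$. In particular, $M$ is trace class and $\|M-M_0\|_1=O(r^8)$.

The singular value decomposition of $M_0$ has two terms, with entries
$$\frac r{2Z}\,\psi_j(x)\,\omega(y)\qquad\text{and}\qquad(-1)^j\frac r{2Z}\,\psi_j(x)\,\bigl(\psi_2(y)-\psi_3(y)\bigr).$$
Their norms are $1-O(r^2)$ and $(2^{-1/2}+o(1))\,r$. By (3), $S[M]=O(r^2\ln(1/r))$, which is below $\tau^2/2$.

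The second term is bounded entrywise by the first. For both singular values, $g(s)/s=O(\ln\ln(1/r))$. Hence
$$|g(M_0)_{(j,x),y}|=o(L)\,\psi_j(x)\,\omega(y). \tag{B4}$$

*Singular vectors.* The matrix $M$ converges to a rank-one matrix supported on the column $y=\varnothing$. So $s_0\to1$, and we may take $v$ to converge to the indicator of that column. Applying $u=Mv/s_0$, and then $v=M^\top u/s_0$, gives
$$u_{(j,x)}=(2^{-1/2}+o(1))\,\psi_j(x),\qquad|u_{(1,x)}|=O(r^{9|x|+8}),\qquad v_y=(\tfrac12+o(1))\,\omega(y).$$
Thus $v>0$ and $0<M_{(j,x),y}\le3u_{(j,x)}v_y$, as Prop. 1 requires.

*Entries of $G$.* Let $G_n=g(M_{n+1})-g(M_n)$. By Prop. 2, $\|G_n\|_2\le8\cdot2^nr^{4(n+1)}$.

Each row of $G_n$ lies in the span of $\psi_2$, $\psi_3$, and the indicators of words of length at most $n$. We claim that every unit vector $f$ in this span satisfies
$$|f(y)|\le r^{-(n+1)}\omega(y).$$
For $|y|\le n$, this follows from $|f(y)|\le1$ and $\omega(y)\ge r^{|y|}$. On longer words, $f=\alpha\psi_2+\beta\psi_3$. Evaluating at $\mathsf h^{n+1}$ and $\mathsf t^{n+1}$ bounds $|2^{n+1}\alpha+\beta|$ and $|\alpha+2^{n+1}\beta|$ by $r^{-(n+1)}$. The same bound follows for $|\alpha|$ and $|\beta|$, which proves the claim.

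Linear relations among the rows of a matrix are preserved by $g$. So row $(j,x)$ of $G_n$ is $\psi_j(x)$ times row $(j,\varnothing)$, and row $(1,x)$ vanishes for $n<|x|$. Norm continuity of the functional calculus gives $G=g(M_0)+\sum_nG_n$. With (B4), we obtain
$$|G_{(j,x),y}|=o(L)\,\psi_j(x)\,\omega(y),\qquad|G_{(1,x),y}|=O\bigl(2^{|x|}r^{3|x|+3}\bigr)\,\omega(y).$$

Finally, $|M_{(1,x),y}|\le r^{9|x|+8}\omega(y)$. For small $r$, the first bracket in (4) is therefore at least $\psi_j(x)\omega(y)$, and the second is at most $r^{2|x|+2}\omega(y)$. This gives $S[N]-S[M]\ge X-Y$. ∎

## References

[1] J. P. Crutchfield and K. Young, Inferring statistical complexity, Phys. Rev. Lett. **63**, 105 (1989).

[2] M. Gu, K. Wiesner, E. Rieper, and V. Vedral, Quantum mechanics can reduce the complexity of classical models, Nat. Commun. **3**, 762 (2012).

[3] P. M. Riechers and T. J. Elliott, Identifiability and minimality bounds of quantum and post-quantum models of classical stochastic processes, arXiv:2509.03004 (2025).

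[4] M. Fanizza, J. Lumbreras, and A. Winter, Quantum theory in finite dimension cannot explain every general process with finite memory, Commun. Math. Phys. **405**, 50 (2024).

[5] J. R. Mahoney, C. Aghamohammadi, and J. P. Crutchfield, Occam's quantum strop, Sci. Rep. **6**, 20495 (2016).

[6] F. C. Binder, J. Thompson, and M. Gu, Practical unitary simulator for non-Markovian complex processes, Phys. Rev. Lett. **120**, 240502 (2018).

[7] Q. Liu, T. J. Elliott, F. C. Binder, C. Di Franco, and M. Gu, Optimal stochastic modeling with unitary quantum dynamics, Phys. Rev. A **99**, 062110 (2019).

[8] T. J. Elliott, Memory compression and thermal efficiency of quantum implementations of nondeterministic hidden Markov models, Phys. Rev. A **103**, 052615 (2021).

[9] S. P. Loomis and J. P. Crutchfield, Strong and weak optimizations in classical and quantum models of stochastic processes, J. Stat. Phys. **176**, 1317 (2019).

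[10] W. Y. Suen, J. Thompson, A. J. P. Garner, V. Vedral, and M. Gu, The classical-quantum divergence of complexity in modelling spin chains, Quantum **1**, 25 (2017).

[11] J. Thompson, A. J. P. Garner, J. R. Mahoney, J. P. Crutchfield, V. Vedral, and M. Gu, Causal asymmetry in a quantum world, Phys. Rev. X **8**, 031013 (2018).

[12] R. Sundar, J. Reaper, B. Cluskey, and T. J. Elliott, Echoes of the past: Two modes of collapse in quantum statistical complexity, arXiv:2612.28487 (2026).

[13] A. Monras, A. Beige, and K. Wiesner, Hidden quantum Markov models and non-adaptive read-out of many-body states, arXiv:1002.2337 (2010).

[14] B. M. Terhal, M. Horodecki, D. W. Leung, and D. P. DiVincenzo, The entanglement of purification, J. Math. Phys. **43**, 4286 (2002).

[15] C. Yang, F. C. Binder, V. Narasimhachar, and M. Gu, Matrix product states for quantum stochastic modeling, Phys. Rev. Lett. **121**, 260602 (2018).

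[16] R. Bhatia, *Matrix Analysis* (Springer, 1997). The inequalities used here extend to compact operators by finite-rank approximation.

[17] H. Ito, S.-I. Amari, and K. Kobayashi, Identifiability of hidden Markov information sources and their minimum degrees of freedom, IEEE Trans. Inf. Theory **38**, 324 (1992). For general linear models see A. Monràs and A. Winter, J. Math. Phys. **57**, 015219 (2016), Thm. 9.

[18] F. Kittaneh, On Lipschitz functions of normal operators, Proc. Amer. Math. Soc. **94**, 416 (1985).

[19] G. Birkhoff, Extensions of Jentzsch's theorem, Trans. Amer. Math. Soc. **85**, 219 (1957).

[20] M. Fannes, A continuity property of the entropy density for spin lattice systems, Commun. Math. Phys. **31**, 291 (1973).
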